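# Trees Containing the Stable Clusters and Splits of Arbitrary Weightings

Claude

*Autonomous unpublished manuscript*

Bryant and Berry proved that the stable clusters of a similarity function, although NP-hard to construct, all lie in the average linkage tree. We remove the need for a similarity function. For every isolation weighting of rooted triples, a binary tree containing all stable clusters can be built in strongly polynomial time. The dual statement for splits is false unless P = NP: no polynomial time algorithm can even list a superset of the stable splits of an arbitrary separation weighting. It does hold for a class lying between the clean and the stable splits. As a consequence we obtain continuous, polynomial time methods that strictly refine the clean cluster and clean split methods, and that tolerate a constant proportion of erroneous triples or quartets.

*Key Words:* stable clusters; stable splits; rooted triples; quartets; hierarchies; average linkage tree; ellipsoid method; NP-hardness.

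## 1. INTRODUCTION

Evidence for a classification often comes in small pieces. A rooted triple $uv|z$ groups two objects against a third, and a quartet $uv|yz$ separates one pair from another. Given weights on these pieces, one would like a tree displaying every cluster, or every split, that they support.

Bryant and Berry [7] defined a series of increasingly lenient notions of support. The most lenient is stability. A cluster $A$ is **stable** if, for every division of $A$ into non-empty parts $U,V$ and every $z\notin A$,

$$\sum_{u\in U}\sum_{v\in V}w(uv|z)>0. \tag{1}$$

The stable clusters form a hierarchy provided that any two conflicting triples have total weight at most zero. Such a $w$ is an **isolation weighting**. One example is

$$\rho_s(uv|z)=s(u,v)-\max\{s(u,z),s(v,z)\},$$

where $s$ is a similarity function. Constructing the stable clusters is NP-hard even for $\rho_s$ [7, Theorem 2.6]. Nevertheless, every stable cluster of $\rho_s$ belongs to every average linkage tree for $s$ [7, Theorem 2.4]. Thus the candidates are easy to locate, and only their verification is hard.

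That argument depends on having a most similar pair of blocks to merge. An arbitrary isolation weighting supplies no such pair. For these weightings the polynomial time algorithms of [7] stop at the *clean* clusters, and for quartets they stop at the clean splits.

The closest later results known to us also concern pairwise data. Balcan, Blum, and Vempala [2] proved that average linkage captures clusterings satisfying related stability conditions. Dreveton *et al.* [8] gave conditions under which a linkage rule captures all Apresjan clusters. Kuroda *et al.* [14] studied stable clusters axiomatically, and point to average linkage as their tractable outer approximation. On the side of splits, Brodal *et al.* [5] accelerated the refined Buneman construction. Hypercleaning [4] finds, for each fixed $m$, all splits $A|B$ with fewer than $m(|A|-1)(|B|-1)/2$ erroneous quartets, which is a vanishing proportion. Constant error rates have been treated under probabilistic assumptions, for example in [6].

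Our main result extends the containment theorem of Bryant and Berry to all isolation weightings: a binary tree containing every stable cluster can be built in strongly polynomial time (Theorem 2.2). No margin, minimum cluster size, or noise model is assumed. We then determine what becomes of the duality between clusters and splits. The construction carries over to a class that we call *firm* splits (Theorem 3.2). For stable splits, even locating the candidates is NP-hard (Theorem 3.3). We also add a polynomial time method to each series of [7], beyond the clean clusters and clean splits (Corollaries 2.1 and 3.1).

The key observation is a determinant inequality which turns stability into linear constraints on pairs of objects. We exploit it by running the ellipsoid method on a system known to be infeasible. That technique is due to Papadimitriou and Roughgarden [16], and our use of it is close in spirit to the treatment of Minty variational inequalities by Anagnostides *et al.* [1].

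## 2. CLUSTERING METHODS

### 2.1. *Definitions*

Let $X$ be a set of $n\ge3$ objects. A **cluster** is a non-empty subset $A$ of $X$, and it is **nontrivial** if $1<|A|<n$. Two clusters are **compatible** if they are disjoint or nested. The clusters of a rooted tree with leaf set $X$ are the sets of leaves below its nodes. If the tree is binary, it contains every cluster that is compatible with all of its own.

A **rooted triple** $uv|z=vu|z$ involves three distinct objects. An **isolation weighting** assigns a weight to each triple so that

$$w(uv|z)+w(uz|v)\le0.$$

Put $r(A)=\{uv|z:u,v\in A,\ z\notin A\}$. For a weighted set $R$, let $\operatorname{avmin}(R,k)$ be the average of its $k$ smallest weights. We write $\overline w(UV|Z)$ for the average of $w(uv|z)$ over $U\times V\times Z$, and $\uplus$ for disjoint union.

Triples and quartets with repeated objects are allowed in [7]. They do not enter the stability indices and can only lower the clean indices, so our results also hold under that convention. All indices below refer to nontrivial clusters and splits. In algorithmic statements, weights are rational and written in binary.

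A **similarity function** is a real function on the unordered pairs of distinct objects. A cluster $A$ is a **module** of $s$ if $s(u,z)=s(v,z)$ for all $u,v\in A$ and $z\notin A$. The modules of a graph are those of its adjacency function. A **semimetric** is a non-negative symmetric function that vanishes on the diagonal and satisfies the triangle inequality.

### 2.2. *An Extended Series of Clustering Methods*

The first and third indices below are from [7]. The second applies to the third the semimetric relaxation familiar from the sparsest cut problem [15].

DEFINITION OF CLUSTERING INDICES. Let $w$ be an isolation weighting.

(i) The **clean cluster index** is $\iota^c_w(A)=\operatorname{avmin}(r(A),|A|-1)$.

(ii) The **metric cluster index** is

$$\iota^m_w(A)=\min_{z\notin A}\ \min_d\sum_{\{u,v\}\subseteq A}d(u,v)\,w(uv|z),$$

where $d$ ranges over the semimetrics on $A$ with $\sum_{\{u,v\}}d(u,v)=1$.

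(iii) The **stability index** $\iota^s_w(A)$ is the minimum of $\overline w(UV|Z)$ over non-empty $U,V,Z$ with $A=U\uplus V$ and $Z\subseteq X-A$.

A cluster is **clean**, **metric**, or **stable** when the corresponding index is positive.

Since $\overline w(UV|Z)$ is an average over $z\in Z$, this definition of stability agrees with (1). Each index changes by at most $\epsilon$ when every weight changes by at most $\epsilon$, so all three methods are continuous. Table I summarises their complexity.

**TABLE I.** Clustering Methods for an Arbitrary Isolation Weighting

| Clusters | Finding a tree that contains them | Constructing them exactly |
|---|---|---|
| Clean | $O(n^4)$ [7] | $O(n^4)$ [7] |
| Metric | Strongly polynomial (Theorem 2.2) | Polynomial (Corollary 2.1) |
| Stable | Strongly polynomial (Theorem 2.2) | NP-hard [7] |

THEOREM 2.1. *We have $\iota^c_w(A)\le\iota^m_w(A)\le\iota^s_w(A)$. In particular, clean clusters are metric and metric clusters are stable.*

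*Proof.* For a semimetric $d$ on $A$ and distinct $u,v\in A$,

$$(|A|-1)\,d(u,v)\le d(u,v)+\sum_{x\in A-\{u,v\}}\big(d(u,x)+d(x,v)\big)\le\sum_{\{x,y\}\subseteq A}d(x,y). \tag{2}$$

Each sum in (ii) is therefore a convex combination of weights from $r(A)$ with no coefficient above $1/(|A|-1)$. Such a combination is at least the average of the $|A|-1$ smallest weights. This gives the first inequality.

For the second, let $d$ equal $1/(|U||V|)$ on pairs separated by $U\uplus V$, and zero elsewhere. Then $\iota^m_w(A)\le\overline w(UV|\{z\})$ for each $z\notin A$. Now average over $Z$. ∎

PROPOSITION 2.1. *Suppose that the triples of $r(A)$ have weights $\pm1$, and that for each $u\in A$ and $z\notin A$ at most $\kappa$ triples $uv|z\in r(A)$ are negative. Then $\iota^m_w(A)\ge1-4\kappa/|A|$.*

*Proof.* Fix $z$ and $d$, and put $D(u)=\sum_{x\in A}d(u,x)$. Then $\sum_uD(u)=2$, and the triangle inequality gives $d(u,v)\le(D(u)+D(v))/|A|$. The negative triples therefore receive total coefficient at most $2\kappa/|A|$. ∎

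A large metric cluster can thus have almost a quarter of its triples negative. With weights $\pm1$, a clean cluster has fewer than $(|A|-1)/2$ negative triples altogether. Any pattern of signs on $r(A)$ extends to an isolation weighting by giving all other triples weight $-1$, so the refinement is strict.

### 2.3. *Properties of Stable Clusters*

We first express stability in terms of modules. For a similarity function $s$, put

$$F(A,s)=\sum_{uv|z\in r(A)}|s(u,z)-s(v,z)|\;w(uv|z). \tag{3}$$

This is zero whenever $A$ is a module of $s$.

LEMMA 2.1. *A nontrivial cluster $A$ is stable if and only if $F(A,s)>0$ for every $s$ of which $A$ is not a module.*

*Proof.* For $z\notin A$ and $\tau\in\mathbb R$, let $U_{z,\tau}=\{u\in A:s(u,z)>\tau\}$. Then

$$F(A,s)=\sum_{z\notin A}\int_{-\infty}^{\infty}\ \sum_{u\in U_{z,\tau}}\ \sum_{v\in A-U_{z,\tau}}w(uv|z)\;d\tau.$$

If $A$ is stable, the integrand is positive when $\emptyset\ne U_{z,\tau}\ne A$ and zero otherwise. If $A$ is not a module, then for some $z$ the first case holds on an interval of positive length.

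Conversely, (1) follows by taking $s$ to be the indicator of the pairs $\{u,z\}$ with $u\in U$. ∎

Our plan is to find one non-constant $s$ for which $F(A,s)=0$ for all stable $A$. Every stable cluster will then be a module of $s$, and the next lemma will supply a cluster that is safe to put in the tree. The lemma is a standard consequence of Gallai's modular decomposition [11]. We include a proof for completeness.

LEMMA 2.2. *Given a non-constant similarity function $s$, one can find in polynomial time a nontrivial cluster $C$ compatible with every module of $s$.*

*Proof.* Let $H$ be the graph of pairs on which $s$ is maximum. Every module of $s$ is a module of $H$ and of its complement, and both graphs have an edge.

Suppose one of these graphs is disconnected, and let $C$ be a component of it containing an edge. If a module $A$ were incompatible with $C$, some $z\in C-A$ would be adjacent to a vertex of $A\cap C$. It would then be adjacent to the vertices of $A-C$, which is impossible.

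Suppose both graphs are connected. The smallest module of $H$ containing a given set is obtained by repeatedly adding any vertex adjacent to some, but not all, of the current set. Starting from each pair, we can decide whether $H$ has a nontrivial module. If it has none, any pair serves as $C$. Otherwise, by trying to add each further vertex, we obtain a maximal nontrivial module $C$.

If a module $A$ were incompatible with $C$, then $A\cup C$ would be a larger module, and hence equal to $X$. Fix $c\in C-A$. A vertex $z\in X-C$ is adjacent to $u\in C$ exactly when it is adjacent to $c$. This does not depend on $z$, because $X-C\subseteq A$. So all or none of the pairs between $C$ and $X-C$ are edges, contrary to connectedness. ∎

We state the central lemma in a form that also covers quartets. A **ternary system** on $\mathbb R^N$, $N\ge2$, is a finite list of **cells**. Each cell $t$ has three integer linear forms $\sigma_{t1},\sigma_{t2},\sigma_{t3}$ on $\mathbb R^N$ and three rational weights $w_{t1},w_{t2},w_{t3}$. We require that

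(a) $w_{ti}+w_{tj}\le0$ whenever $i\ne j$;

(b) $\sigma_{t1}(s)=\sigma_{t2}(s)=\sigma_{t3}(s)$ for all $t$ if and only if $s$ is a constant vector.

A vector $p$ is **pure** if, in each cell, the three values $\sigma_{ti}(p)$ are either equal or of the form $c+1,c,c$ in some order. In the second case $p$ **selects** the pair $(t,i)$ with the larger value. For pure $p$ define

$$F(p,s)=\sum_{(t,i)\text{ selected by }p}|\sigma_{tj}(s)-\sigma_{tk}(s)|\;w_{ti},\qquad\{i,j,k\}=\{1,2,3\}.$$

Call a pure vector $p$ **supported** if $F(p,s)\ge0$ for every $s\in\mathbb R^N$.

LEMMA 2.3. *Given a ternary system, one can find in polynomial time a non-constant rational vector $s^*$ such that $F(p,s^*)=0$ for every supported $p$.*

*Proof.* An *ordering* $\pi$ lists the indices of each cell $t$ in some order $(i,j,k)$, which may depend on $t$. A vector $s$ *respects* $\pi$ if $\sigma_{ti}(s)\le\sigma_{tj}(s)\le\sigma_{tk}(s)$ in every cell. Using the weight of the middle index in each cell, define

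$$G_\pi(p,s)=\sum_t w_{tj}\det\begin{pmatrix}1&1&1\\ \sigma_{ti}(p)&\sigma_{tj}(p)&\sigma_{tk}(p)\\ \sigma_{ti}(s)&\sigma_{tj}(s)&\sigma_{tk}(s)\end{pmatrix}. \tag{4}$$

This form is bilinear. It vanishes when $p=s$, and by (b) it vanishes when either argument is constant. We claim that

$$G_\pi(p,s)\ge F(p,s)\quad\text{whenever $p$ is pure and $s$ respects $\pi$.} \tag{5}$$

Consider one cell, and write $a\le b\le c$ for the values of its forms at $s$. If $p$ selects nothing there, the cell contributes zero to both sides. Otherwise its contributions are as follows.

| Selected index | Contribution to $G_\pi$ | Contribution to $F$ |
|---|---|---|
| $i$ | $-w_{tj}(c-b)$ | $w_{ti}(c-b)$ |
| $j$ | $w_{tj}(c-a)$ | $w_{tj}(c-a)$ |
| $k$ | $-w_{tj}(b-a)$ | $w_{tk}(b-a)$ |

Condition (a) now gives (5).

Let $P_\pi$ be the polyhedron of vectors $s$ that respect $\pi$, have first coordinate zero, and satisfy

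$$\sum_t\big(\sigma_{tk}(s)-\sigma_{ti}(s)\big)=1.$$

By (b), its points are non-constant and its recession cone is zero. So $P_\pi$ is a polytope, possibly empty, and its vertices have polynomial encoding length. Consider the following finite system in an unknown $p\in\mathbb R^N$:

$$G_\pi(p,s)\ge1\quad\text{for every ordering $\pi$ and every vertex $s$ of $P_\pi$.} \tag{6}$$

For any rational $p$ we can find a violated inequality in polynomial time. Let $p'=p$ if $p$ is non-constant, and let $p'$ be any non-constant $0$–$1$ vector otherwise. Choose an ordering $\pi$ respected by $p'$. Subtracting a constant vector from $p'$ and rescaling gives a point $s'\in P_\pi$, and $G_\pi(p,s')=0$. Linear programming then finds a vertex $s$ of $P_\pi$ with $G_\pi(p,s)\le0$. In particular, (6) is infeasible.

The ellipsoid method decides whether a rational polyhedron given by a separation oracle is empty. It does so deterministically, in oracle time polynomial in the dimension and in a bound on the encoding length of each defining inequality [13, Theorem 6.4.1]. Apply it to (6), and let $(\pi_1,s_1),\dots,(\pi_L,s_L)$ be the polynomially many answers of the oracle. These $L$ inequalities are already infeasible, since the same run is a valid run for the polyhedron that they alone define. By Farkas' lemma there are $\lambda_l\ge0$ with

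$$\sum_l\lambda_l=1,\qquad\sum_l\lambda_l\,G_{\pi_l}(p,s_l)=0\quad\text{for all }p\in\mathbb R^N. \tag{7}$$

We find them by linear programming, and take $s^*$ to be any $s_l$ with $\lambda_l>0$.

If $p$ is supported, then (5) and (7) give $\sum_l\lambda_lF(p,s_l)\le0$. Every term of this sum is non-negative, so $F(p,s^*)=0$. ∎

### 2.4. *Construction of a Tree Containing the Stable Clusters*

THEOREM 2.2. *For every isolation weighting $w$, a binary rooted tree containing all stable clusters of $w$ can be constructed in strongly polynomial time.*

*Proof.* We first find one nontrivial cluster compatible with all stable clusters. Form a ternary system on the space of similarity functions, with one cell for each three-element subset of $X$. Each resolution $uv|z$ of that subset provides the form $s\mapsto s(u,v)$ and the weight $w(uv|z)$. Condition (a) holds because $w$ is an isolation weighting. Condition (b) holds because a function that agrees on all intersecting pairs is constant.

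Let $p_A$ be the indicator of the pairs contained in $A$. It is pure and selects exactly the triples of $r(A)$, so $F(p_A,s)=F(A,s)$. If $A$ is stable, Lemma 2.1 shows that $p_A$ is supported. The vector $s^*$ of Lemma 2.3 then satisfies $F(A,s^*)=0$, and Lemma 2.1 shows that $A$ is a module of $s^*$. Lemma 2.2, applied to $s^*$, gives the required cluster.

Now start with the star tree and refine it, keeping all of its clusters compatible with all stable clusters. Suppose a node with cluster $D$ has $k\ge3$ children, with clusters $D_1,\dots,D_k$. Define an isolation weighting on $\{1,\dots,k\}$ by

$$w'(ij|l)=\sum_{u\in D_i}\sum_{v\in D_j}\sum_{z\in D_l}w(uv|z). \tag{8}$$

Find, as above, a nontrivial $C\subset\{1,\dots,k\}$ compatible with all stable clusters of $w'$. Insert the cluster $D_C=\bigcup_{i\in C}D_i$ into the tree.

To see that this is safe, let $A$ be stable for $w$. If $A$ is disjoint from $D$, contains $D$, or lies within one $D_i$, then it is compatible with $D_C$. Otherwise, compatibility with the current tree forces $A=\bigcup_{i\in A'}D_i$ for a nontrivial $A'\subset\{1,\dots,k\}$. Each inequality (1) for $A'$ and $w'$ is a sum of inequalities (1) for $A$ and $w$. Hence $A'$ is stable, $A'$ is compatible with $C$, and $A$ is compatible with $D_C$.

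After $n-2$ insertions the tree is binary, so it contains every stable cluster. The running time is polynomial in the encoding length of $w$.

Finally we apply the preprocessing of Frank and Tardos [10]. Given $w\in\mathbb Q^M$, it produces in strongly polynomial time an integer vector $\tilde w$, of encoding length polynomial in $M$, such that $\tilde w\cdot b$ and $w\cdot b$ have the same sign for all $b\in\{0,1\}^M$. The isolation inequalities and the inequalities (1) are sign conditions of this kind. So $\tilde w$ is an isolation weighting with the same stable clusters as $w$, and on $\tilde w$ the algorithm takes time polynomial in $n$. ∎

Any criterion that implies stability, and can be tested on a given cluster in polynomial time, now yields a polynomial time clustering method.

COROLLARY 2.1. *The metric clusters of an isolation weighting, with their indices, can be constructed in polynomial time.*

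*Proof.* By Theorem 2.1 they are among the $n-2$ nontrivial clusters of the tree in Theorem 2.2. Each index is the minimum of fewer than $n$ linear programs of polynomial size. ∎

Bryant and Berry converted a weighting into a similarity function whose Apresjan clusters include its strong clusters [7, Lemma 2.2]. They reported finding no such conversion for clean clusters. A polynomial time conversion exists even for stable clusters. Recall that $A$ is an **Apresjan cluster** of $s$ if $s(u,v)>s(u,z)$ for all distinct $u,v\in A$ and all $z\notin A$.

COROLLARY 2.2. *From an isolation weighting $w$ one can compute in polynomial time a similarity function $s$ such that every stable cluster of $w$ is an Apresjan cluster of $s$.*

*Proof.* Let $s(u,v)$ count the clusters containing both $u$ and $v$ in the tree of Theorem 2.2. Suppose $A$ is in that tree, $u,v\in A$, and $z\notin A$. Every cluster counted by $s(u,z)$ properly contains $A$, so $s(u,v)\ge s(u,z)+1$. ∎

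## 3. SPLIT METHODS

### 3.1. *Definitions*

Let $n\ge4$. A **split** $A|B$ is a bipartition of $X$, and it is **nontrivial** if both sides have at least two elements. Two splits are **compatible** if a side of one is disjoint from a side of the other. Each edge of an unrooted tree with leaf set $X$ induces a split. A binary tree contains every split that is compatible with all of its own.

A **quartet** $uv|yz$ divides four distinct objects into two pairs. A **separation weighting** assigns weights to quartets so that $\omega(uv|yz)+\omega(uy|vz)\le0$. Put

$$q(A|B)=\{uv|yz:u,v\in A,\ y,z\in B\},$$

and let $\bar\omega(UV|YZ)$ be the average of $\omega(uv|yz)$ over $U\times V\times Y\times Z$.

Let $c$ be a function on $q(A|B)$, extended by zero when $u=v$ or $y=z$. We call $c$ a **bimetric** if $c(uv|yz)$ is a semimetric in $u,v$ for fixed $y,z$, and a semimetric in $y,z$ for fixed $u,v$. Every similarity function $s$ gives a bimetric

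$$\Delta_s(uv|yz)=|s(u,y)+s(v,z)-s(u,z)-s(v,y)|.$$

### 3.2. *An Extended Series of Split Methods*

Again the first and third indices are those of [7].

DEFINITION OF SPLIT INDICES. Let $\omega$ be a separation weighting.

(i) The **clean split index** is $\mu^c_\omega(A|B)=\operatorname{avmin}\big(q(A|B),(|A|-1)(|B|-1)\big)$.

(ii) The **metric split index** $\mu^m_\omega(A|B)$ is the minimum of $\sum_{Q\in q(A|B)}c(Q)\omega(Q)$ over bimetrics $c$ with $\sum_Qc(Q)=1$.

(iii) The **split stability index** $\mu^s_\omega(A|B)$ is the minimum of $\bar\omega(UV|YZ)$ over non-empty $U,V,Y,Z$ with $A=U\uplus V$ and $B=Y\uplus Z$.

A split is **clean**, **metric**, or **stable** when the corresponding index is positive.

Lemma 2.1 suggests a second way to transfer stability to splits. Call a nontrivial split $A|B$ **firm** if

$$F(A|B,s):=\sum_{Q\in q(A|B)}\Delta_s(Q)\,\omega(Q)>0 \tag{9}$$

for every $s$ such that $\Delta_s$ is not identically zero on $q(A|B)$. Table II summarises the results of this section.

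**TABLE II.** Split Methods for an Arbitrary Separation Weighting

| Splits | Finding a tree that contains them | Constructing them exactly |
|---|---|---|
| Clean | $O(n^5)$ [7] | $O(n^5)$ [7] |
| Metric | Polynomial (Theorem 3.2) | Polynomial (Corollary 3.1) |
| Firm | Polynomial (Theorem 3.2) | Not considered |
| Stable | NP-hard (Theorem 3.3) | NP-hard [7] |

THEOREM 3.1. *Clean splits are metric, metric splits are firm, and firm splits are stable.*

*Proof.* Let $c$ be a bimetric with total one. Applying (2) on each side gives $c(Q)\le1/((|A|-1)(|B|-1))$ for every $Q$. As in Theorem 2.1, it follows that $\mu^c_\omega\le\mu^m_\omega$.

Metric splits are firm because $\Delta_s$ is a bimetric.

Finally, given $A=U\uplus V$ and $B=Y\uplus Z$, let $s$ be the indicator of the pairs with one element in $U$ and one in $Y$. On $q(A|B)$, the function $\Delta_s$ is the indicator of the quartets meeting all four parts. So (9) gives $\bar\omega(UV|YZ)>0$. ∎

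PROPOSITION 3.1. *Suppose that the quartets of $q(A|B)$ have weights $\pm1$, and that each pair $(u,y)\in A\times B$ lies in at most $\kappa$ negative ones. Then $\mu^m_\omega(A|B)\ge1-8\kappa/(|A||B|)$.*

*Proof.* For a bimetric $c$ with total one, put $D(u,y)=\sum_{v\in A,\,z\in B}c(uv|yz)$. These numbers sum to four. Applying the triangle inequality on both sides, and averaging over the two intermediate points, gives

$$c(uv|yz)\le\frac{D(u,y)+D(u,z)+D(v,y)+D(v,z)}{|A||B|}.$$

The negative quartets therefore receive total coefficient at most $4\kappa/(|A||B|)$. ∎

When both sides are large, a metric split can thus have almost an eighth of its quartets negative. A clean split has fewer than $(|A|-1)(|B|-1)/2$ negative quartets in all.

### 3.3. *Construction of a Tree Containing the Firm Splits*

THEOREM 3.2. *For every separation weighting $\omega$, a binary unrooted tree containing all firm splits of $\omega$ can be constructed in polynomial time.*

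*Proof.* We first find one nontrivial split compatible with all firm splits. Fix $r\in X$, and consider similarity functions on $X-\{r\}$, extended by $s(u,r)=0$. Form a ternary system with one cell for each four-element subset of $X$. Each resolution $uv|yz$ provides the form $s(u,v)+s(y,z)$ and the weight $\omega(uv|yz)$.

Condition (a) is immediate. A function constant on the pairs of $X-\{r\}$ gives three equal values in every cell. Conversely, equality in the cells containing $r$ forces $s$ to be constant on those pairs. So (b) holds.

Let $A|B$ be firm with $r\in B$, and let $p_A$ be the indicator of the pairs in $A$. Its values in a cell are $(2,2,2)$, $(1,1,1)$, $(1,0,0)$, or $(0,0,0)$, according as the cell has four, three, two, or fewer elements in $A$. Thus $p_A$ is pure, it selects $q(A|B)$, and $F(p_A,s)=F(A|B,s)$. By firmness, $p_A$ is supported.

Lemma 2.3 gives a non-constant $s^*$ with $F(A|B,s^*)=0$ for all such splits. By (9), $\Delta_{s^*}$ vanishes on $q(A|B)$. Taking $y=r$ shows that $A$ is a module of $s^*$ on $X-\{r\}$. Lemma 2.2 gives $C\subset X-\{r\}$, with $2\le|C|\le n-2$, compatible with all these modules. The split $C|(X-C)$ is as required.

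Now refine the star tree, keeping its splits compatible with all firm splits. A node of degree $k\ge4$ partitions $X$ into blocks $X_1,\dots,X_k$. Define a separation weighting on $\{1,\dots,k\}$ by letting $\omega'(ij|lh)$ be the sum of $\omega(uv|yz)$ over $X_i\times X_j\times X_l\times X_h$. Find a nontrivial split compatible with all firm splits of $\omega'$, and use it to divide the node in two.

Let $A|B$ be firm for $\omega$. If one side lies within a block, $A|B$ is compatible with the new split. Otherwise, compatibility with the current tree shows that $A|B$ comes from a nontrivial split $A'|B'$ of the blocks. It suffices to show that $A'|B'$ is firm for $\omega'$.

Given a similarity function $s'$ on $\{1,\dots,k\}$, put $s(u,y)=s'(i,l)$ for $u\in X_i$ and $y\in X_l$ with $i\ne l$, and put $s=0$ within blocks. On $q(A|B)$, the value $\Delta_s(uv|yz)$ is zero if $u,v$ share a block or $y,z$ share a block. Otherwise it equals the corresponding value of $\Delta_{s'}$. Hence $F(A'|B',s')=F(A|B,s)$, and this is positive whenever $\Delta_{s'}$ is not identically zero on $q(A'|B')$.

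After $n-3$ steps the tree is binary and contains all firm splits. ∎

COROLLARY 3.1. *The metric splits of a separation weighting, with their indices, can be constructed in polynomial time.*

*Proof.* By Theorem 3.1 they belong to the tree of Theorem 3.2. The index of each split of that tree is the value of a linear program of polynomial size. ∎

### 3.4. *Hardness of Locating the Stable Splits*

The hardness of constructing stable splits in [7, Theorem 3.7] comes from verifying one known candidate. It leaves open whether a tree containing them can be found. To rule this out we hide an optimal Boolean assignment in a stable split. The encoding is a local version of the long code [3], and the test applied to it is Enflo's inequality between the edges and diagonals of a cube [9].

THEOREM 3.3. *Unless* P = NP, *no polynomial time algorithm outputs, for every integer separation weighting, a list of splits that includes all stable splits. In particular, none outputs a tree containing them.*

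*Proof.* We reduce from MAX CUT, which is NP-hard [12]. Given a graph with vertices $1,\dots,m$, $m\ge2$, and edge set $E$, define for $x\in\{0,1\}^m$

$$f(x)=2^m\sum_{\{i,j\}\in E}(x_i\oplus x_j)+\sum_{i=1}^m2^{i-1}x_i,$$

where $\oplus$ is addition modulo two. The function $f$ is injective, and its unique maximiser is a maximum cut.

*The objects.* Let $X$ be the set of functions $\{0,1\}^m\to\{0,1\}$ that depend on at most two coordinates. Then $|X|=O(m^2)$. Write $\mathbf 0,\mathbf 1$ for the constant functions and put $\bar u=u\oplus\mathbf 1$. We have $f=\sum_uJ_uu$, a sum over non-constant $u\in X$ with integer coefficients $J_u\ge0$. Put $J=\sum_uJ_u$.

For a pair $I$ of coordinates, let $X_I$ consist of the sixteen functions depending only on $I$. Its four *atoms* are the indicators of the four assignments to $I$.

*The weighting.* For a quartet $Q$, let $e[Q]$ be the separation weighting with value $1$ on $Q$, value $-1$ on the other two resolutions of the same four objects, and value zero elsewhere. Define

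$$\begin{aligned}
\omega_1&=\sum_{uv|yz\,:\ (u\oplus v)(y\oplus z)=\mathbf 0}e[uv|yz],\\
\omega_2&=\sum_I\ \sum_{u\in X_I}\ \sum_{\alpha\text{ atom of }X_I}\ \sum_{z\in X-\{u,\,u\oplus\alpha,\,\bar u\}}e[\,u,\,u\oplus\alpha\mid\bar u,\,z\,],\\
\omega_3&=\sum_uJ_u\,e[\,u,\mathbf 1\mid\bar u,\mathbf 0\,].
\end{aligned}$$

Let $K$ be the number of summands in $\omega_2$, and put

$$\omega=(J+1)\big((K+1)\omega_1+\omega_2\big)+\omega_3.$$

This is a separation weighting, and it can be computed in polynomial time.

From now on let $x$ be the maximiser of $f$, and put $A=\{u:u(x)=1\}$ and $B=X-A$. We will show that $A|B$ is stable. This suffices. From each split in a list we read off an assignment, by noting which coordinate functions lie on the side of $\mathbf 1$. If the list includes $A|B$, the best of these assignments is $x$.

*Three sums.* Fix partitions $A=U\uplus V$ and $B=Y\uplus Z$ into non-empty parts. For $u,v$ on the same side of $A|B$, put $d(u,v)=1$ if they lie in different parts, and $d(u,v)=0$ otherwise. In the first case we say that the pair is *cut*. Put

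$$W_h=\sum_{uv|yz\in q(A|B)}d(u,v)\,d(y,z)\,\omega_h(uv|yz),\qquad h=1,2,3.$$

These are integers with $|W_2|\le K$ and $|W_3|\le J$. We must show that

$$(J+1)\big((K+1)W_1+W_2\big)+W_3>0. \tag{10}$$

If $uy|vz$ or $uz|vy$ belongs to $q(A|B)$, then $u\oplus v$ and $y\oplus z$ both equal one at $x$. So no summand of $\omega_1$ is negative on $q(A|B)$, and $W_1\ge0$. If $W_1\ge1$, then (10) holds. We may therefore assume that $W_1=0$, which means that

$$(u\oplus v)(y\oplus z)\ne\mathbf 0\quad\text{for all cut pairs }\{u,v\}\subseteq A,\ \{y,z\}\subseteq B. \tag{11}$$

*The cubes.* For each $I$, the sets $A\cap X_I$ and $B\cap X_I$ are three-dimensional cubes. Their edges are the pairs $\{u,u\oplus\alpha\}$, where the *direction* $\alpha$ is one of the three atoms with $\alpha(x)=0$. If $\alpha_0$ is the remaining atom, the vertex opposite to $u$ in its cube is $u^I=\bar u\oplus\alpha_0$. Complementation exchanges the two cubes.

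Let $D(u)\ge1$ be the number of objects $z\in X$ on the same side as $u$ with $d(u,z)=1$. Fix $I,u,\alpha$ in the definition of $\omega_2$ and sum over $z$. If $\alpha\ne\alpha_0$, only objects $z$ on the side of $\bar u$ contribute to $W_2$, and they give $D(\bar u)\,d(u,u\oplus\alpha)$. If $\alpha=\alpha_0$, then $u\oplus\alpha$ is the vertex opposite to $\bar u$. Only objects $z$ on the side of $u$ contribute, and they give $-D(u)\,d(\bar u,\bar u^I)$. Exchanging $u$ with $\bar u$ in these last terms, we obtain

$$W_2=\sum_I\sum_{u\in X_I}D(\bar u)\Big[\sum_{\alpha\ne\alpha_0}d(u,u\oplus\alpha)-d(u,u^I)\Big]. \tag{12}$$

Call a cube *regular* if it is uncut or is cut into two opposite faces. The bracket in (12) vanishes at every vertex of a regular cube. We claim that each $I$ contributes a non-negative amount to (12), and contributes zero only if both of its cubes are regular. This is clear if neither cube is cut.

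Suppose both cubes are cut. Distinct atoms have product zero, so by (11) all cut edges in the two cubes have one common direction. Both cubes are then regular.

Suppose exactly one cube is cut. As $u$ ranges over that cube, $\bar u$ ranges over the uncut one, so $D(\bar u)$ is a positive constant. The contribution of $I$ is thus a positive multiple of the number of cut edges minus the number of cut pairs of opposite vertices. If the smaller part of the cube has $j$ vertices, at most $j$ opposite pairs are cut. For $j=1,2,3,4$, that part spans at most $0,1,2,4$ edges, so at least $3,4,5,4$ edges are cut. The difference is non-negative, and it is zero only if the part is a face. This proves the claim.

Hence $W_2\ge0$, and (10) holds if $W_2\ge1$. We may assume that $W_2=0$, so that every cube is regular.

*The remaining partitions.* By regularity, for each $I$ there are assignments $\xi_I,\eta_I$ to $I$ such that

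$$d(u,\mathbf 1)=1-u(\xi_I)\quad(u\in A\cap X_I),\qquad d(u,\mathbf 0)=u(\eta_I)\quad(u\in B\cap X_I).$$

For an uncut cube the assignment is the restriction of $x$. For a cut cube it is the assignment indicated by the direction of the cut edges.

Of the $i$th coordinate function and its complement, one lies in $A$ and one in $B$, and both belong to every $X_I$ with $i\in I$. So the $i$th coordinates of $\xi_I$ and $\eta_I$ do not depend on $I$. There are therefore $\xi,\eta\in\{0,1\}^m$ with

$$d(u,\mathbf 1)=1-u(\xi)\quad(u\in A),\qquad d(u,\mathbf 0)=u(\eta)\quad(u\in B).$$

Both $\xi$ and $\eta$ differ from $x$, since all four parts are non-empty. Three distinct binary strings can be distinguished using two coordinates. So if $\xi\ne\eta$, some $I$ would have its two cubes cut in different directions, contrary to (11). Thus $\xi=\eta$.

Now consider the summand of $\omega_3$ indexed by $u$. It contributes $J_u(1-u(\xi))$ to $W_3$ if $u(x)=1$, and $-J_uu(\xi)$ if $u(x)=0$. Therefore

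$$W_3=f(x)-f(\xi)>0,$$

and (10) follows. ∎

## 4. DISCUSSION

Stable clusters can be enclosed in a tree in polynomial time under the same hypothesis that makes them a hierarchy, namely that conflicting triples have non-positive total weight. The corresponding hypothesis on quartets makes the stable splits compatible, but leaves them NP-hard to locate. The difference lies in Lemma 2.1. Its two descriptions of a stable cluster are equivalent, but their unrooted versions are the stable and the firm splits, and only the latter inherit the algorithm.

Two questions remain. First, our construction uses the ellipsoid method and is far slower than average linkage. A combinatorial replacement for Lemma 2.3 would bring the metric methods closer to practical use. Second, the weightings in Theorem 3.3 are not required to come from a dissimilarity function. We do not know whether the stable splits of a dissimilarity can be enclosed in a tree in polynomial time.

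## APPENDIX: ALGORITHMS

ALGORITHM 1 (*A nontrivial cluster compatible with all stable clusters of $w$*).

1. Form the ternary system of the rooted triples.
2. Run the ellipsoid method on (6), recording the oracle answers $(\pi_l,s_l)$.
3. Solve (7), and choose $s^*=s_l$ with $\lambda_l>0$.
4. Return the cluster given by Lemma 2.2 for $s^*$.

ALGORITHM 2 (*A binary tree containing all stable clusters of $w$*).

1. Apply the preprocessing of [10] to $w$, and let $T$ be the rooted star on $X$.
2. While some node of $T$ has at least three children, form $w'$ by (8), apply Algorithm 1 to $w'$, and place the returned children below a new node.
3. Return $T$.

## REFERENCES

1. I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.
2. M.-F. Balcan, A. Blum, and S. Vempala, A discriminative framework for clustering via similarity functions, *in* "Proc. 40th ACM Symposium on Theory of Computing," pp. 671–680, 2008.
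3. M. Bellare, O. Goldreich, and M. Sudan, Free bits, PCPs, and nonapproximability—towards tight results, *SIAM J. Comput.* **27** (1998), 804–915.
4. V. Berry, D. Bryant, T. Jiang, P. Kearney, M. Li, T. Wareham, and H. Zhang, A practical algorithm for recovering the best supported edges of an evolutionary tree, *in* "Proc. 11th ACM–SIAM Symposium on Discrete Algorithms," pp. 287–296, 2000.
5. G. S. Brodal, R. Fagerberg, A. Östlin, C. N. S. Pedersen, and S. S. Rao, Computing refined Buneman trees in cubic time, *Lecture Notes Comput. Sci.* **2812** (2003), 259–270.
6. D. G. Brown and J. Truszkowski, Fast error-tolerant quartet phylogeny algorithms, arXiv:1010.1866.
7. D. Bryant and V. Berry, A structured family of clustering and tree construction methods, *Adv. Appl. Math.* **27** (2001), 705–732.
8. M. Dreveton, M. Grossglauser, D. Kuroda, and P. Thiran, Hierarchical linkage clustering beyond binary trees and ultrametrics, arXiv:2511.18056.
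9. P. Enflo, On the nonexistence of uniform homeomorphisms between $L_p$-spaces, *Ark. Mat.* **8** (1969), 103–105.
10. A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* **7** (1987), 49–65.
11. T. Gallai, Transitiv orientierbare Graphen, *Acta Math. Acad. Sci. Hungar.* **18** (1967), 25–66.
12. M. R. Garey, D. S. Johnson, and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1** (1976), 237–267.
13. M. Grötschel, L. Lovász, and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer, Berlin, 1988.
14. D. Kuroda, M. Dreveton, M. Grossglauser, and P. Thiran, Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance, arXiv:2609.11173.
15. T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* **46** (1999), 787–832.
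16. C. H. Papadimitriou and T. Roughgarden, Computing correlated equilibria in multi-player games, *J. ACM* **55** (2008), Article 14.
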